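\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\td}{\mathtt D_{\omega\omega}}
\newcommand{\tdv}{\mathtt D_{\nu\nu}}
\newcommand{\SU}{S\setminus U}
\newcommand{\tx}{\widetilde x}
\newcommand{\partitle}[1]{\smallskip\noindent\textbf{#1.}}

\title{Certified Minimax Unlearning via Strong Monotonicity:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

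\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Liu, Lou, Qin and Ren on $(\epsilon,\delta)$-certified unlearning for minimax models. It bounds the population primal-dual risk after unlearning and gives a deletion capacity of order $n/d^{1/4}$, for $n$ samples in dimension $d$ and $\mathcal O(d^2)$ memory. Their update omits a first-order term, and a quadratic example shows that it is not certified at the stated noise level. We restore the term and give a short, self-contained proof of the theorem for the corrected update, for both strongly-convex-strongly-concave and convex-concave losses. The proof treats the primal and dual variables as one vector. It rests on one perturbation inequality for strongly monotone maps and one covariance computation, and it uses no best response functions or total Hessians. The same argument covers saddle points on the boundary of the domain, needs less noise, and shows that the strong primal-dual risk obeys the bound previously stated for the weak risk.
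\end{abstract}

\section{Introduction}
Machine unlearning asks for a cheap way to remove given samples from a trained model \citep{cao2015towards}. An unlearning algorithm is certified if its output is hard to distinguish from what retraining would have produced. For convex minimization, \citet{sekhari2021remember} showed that a noisy Newton step can delete on the order of $n/d^{1/4}$ samples while keeping the population risk small. \citet{liu2023certified} stated the corresponding theorem for minimax models. It consists of a certification, bounds on the population primal-dual (PD) risk, and a deletion capacity. These are their Theorems 2--4 for strongly-convex-strongly-concave losses and their Theorem 5 for convex-concave losses.

Their argument eliminates one player through a best response function and expands the objective of the other player. This requires regularity estimates for best responses and for Schur complements of the Hessian, called total Hessians. Their analysis has eight supporting lemmas, three of which are quoted without proof. The elimination also loses a term, because deleting data changes the best response function itself. As a result, \emph{the certification is false for the update as they wrote it}, and any proof of the theorem must change the algorithm.

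In this paper we eliminate neither player. We keep their assumptions on the loss, their trained model, their definitions and their order of memory, and we correct the update. Table \ref{tab:1} compares the bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\caption{\it Summary of Results, up to constant factors. (S)C-(S)C stands for (strongly-)convex-(strongly-)concave. There are $m$ deletions, $\kappa=\ell/\mu\ge1$, and $\tau=m^2\sqrt{d\log(1/\delta)}/(n^2\epsilon)$. The constants $L,\ell,\rho,\mu$ are those of Sec.\ref{sec:prelim} and are suppressed in the last two rows.}
\label{tab:1}
\smallskip
\begin{tabular}{|l|c|c|}
\hline
Quantity & Stated by \citet{liu2023certified} & \textbf{This paper}\\ \hline
Distance to retraining, SC-SC & $\big(\frac{\kappa^3L^2\rho}{\mu^3}+\frac{\kappa L\ell}{\mu^2}\big)\frac{m^2}{n^2}$ & $\big(\frac{L^2\rho}{\mu^3}+\frac{L\ell}{\mu^2}\big)\frac{m^2}{n^2}$\\ \hline
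Strong PD risk, SC-SC & $\frac{\kappa^3L^3\rho+L^2\ell^2}{\mu^3}\tau+\frac{(m+\kappa)L^2}{\mu n}$ & $\frac{L^3\rho+L^2\ell^2}{\mu^3}\tau+\frac{mL^2}{\mu n}$\\ \hline
Strong PD risk, C-C & $\tau^{1/4}+\tau^{1/7}+n^{-1/3}$ & $\tau^{1/4}$\\ \hline
Deletion capacity & $n\sqrt\epsilon/(d\log(1/\delta))^{1/4}$ & $n\sqrt\epsilon/(d\log(1/\delta))^{1/4}$\\ \hline
\end{tabular}
\end{table}

The paper makes four contributions.
\begin{itemize}[leftmargin=*]
\item \emph{A necessary correction:} No update computed from the trained model, the two total Hessians and the deleted samples is always within $o(1/n)$ of retraining, even for one deletion. Storing the whole Hessian, along with the gradient, removes the obstruction.
\item \emph{Certification from one inequality:} The stability of the saddle point, the length of the unlearning step and its distance to retraining are three instances of a single inequality with a one-line proof. Constraints need no extra argument.
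\item \emph{One generalization bound for both risks:} We bound the strong PD risk by a squared gradient error and estimate that error directly. This replaces the two generalization theorems quoted in the original proof, and the deletion capacity follows.
\item \emph{Convex-concave losses:} Regularization transfers the results, and two terms of the earlier rate disappear.
\end{itemize}

\section{Related work}
The tools used here are known. What we add is the counterexample, the corrected algorithm, and the way the tools combine to prove the minimax theorem. We give their origins below and prove each of them in the form we need.

\partitle{Certified machine unlearning}
Newton updates for certified removal go back to \citet{guo2019certified}. \citet{sekhari2021remember} introduced deletion capacity and the plan that we also follow: approximate retraining to second order, add Gaussian noise, and regularize when strong convexity is missing. The closest earlier algorithm for minimization is the proximal infinitesimal jackknife of \citet{suriyakumar2022algorithms}. Our Lemma \ref{lem:close} is the saddle point counterpart of their Lemma 1. \citet{giordano2019swiss} analyze the jackknife for general estimating equations. More recently, \citet{regehr2026near} obtained nearly optimal rates for strongly convex minimization with unrestricted storage. For the minimax theorem we know of no earlier proof besides that of \citet{liu2023certified}.

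\partitle{Monotone operators}
The description of a saddle point through a monotone map is classical \citep{rockafellar1970monotone}. Lemma \ref{lem:pert} is the standard existence and sensitivity result for strongly monotone variational inequalities \citep{dafermos1988sensitivity,facchinei2003finite}. Linearizing the map while keeping the constraints is the idea of the Newton method of \citet{josephy1979newton}.

\partitle{Generalization via stability}
\citet{zhang2021generalization} bound the weak and strong PD risks of the empirical saddle point by $\mathcal O(L^2/(\mu n))$ and $\mathcal O(\kappa L^2/(\mu n))$. These are the bounds used in the original proof. We use instead the leave-one-out second moment method of \citet{feldman2018generalization}; see also \citet{bousquet2020sharper}. \citet{lei2023stability} applied it to gradients, and \citet{zhu2024stability} use gradient bounds of this kind to control the excess risk in minimization. Lemma \ref{lem:gen} carries this argument over to the duality gap.

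\section{Preliminaries and Baseline Solution}
\label{sec:prelim}
\subsection{Minimax Learning}
Let $\mathcal W\subseteq\R^{d_1}$ and $\mathcal V\subseteq\R^{d_2}$ be nonempty closed convex sets. Put $\Theta=\mathcal W\times\mathcal V$ and $d=\max\{d_1,d_2\}$. A model is a point $x=(\omega,\nu)\in\Theta$, and the loss $f(\omega,\nu;z)$ is minimized in $\omega$ and maximized in $\nu$. For a distribution $\mathcal D$ and a list of samples $S=(z_1,\dots,z_n)$, the population and empirical losses are
\[
F(x)=\E_{z\sim\mathcal D}f(x;z),\qquad F_S(x)=\frac1{|S|}\sum_{z\in S}f(x;z).
\]

\begin{assumption}\label{ass:1}
Each $f(\cdot\,;z)$ is convex in $\omega$ and concave in $\nu$. On $\Theta$, the function, its gradient and its Hessian are Lipschitz with constants $L$, $\ell$ and $\rho$, respectively.
\end{assumption}
\begin{assumption}\label{ass:2}
Assumption \ref{ass:1} holds, and each $f(\cdot\,;z)$ is $\mu$-strongly convex in $\omega$ and $\mu$-strongly concave in $\nu$, where $0<\mu\le\ell$.
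\end{assumption}
If the two players have different moduli, $\mu$ is the smaller one. \citet{liu2023certified} take a further minimum with two constants attached to the total Hessians, so their $\mu$ is at most ours. Under Assumption \ref{ass:2}, $F_S$ has a unique saddle point $x_S=(\omega_S,\nu_S)$; see Appendix \ref{app:A}.

\begin{definition}[\textbf{Population Primal-Dual Risk}]
Let $\Gap(\omega,\nu)=\sup_{(\omega',\nu')\in\Theta}[F(\omega,\nu')-F(\omega',\nu)]$. The weak and strong PD risks of a random model $x=(\omega,\nu)$ are
\[
\triangle^w(x)=\sup_{(\omega',\nu')\in\Theta}\E[F(\omega,\nu')-F(\omega',\nu)],\qquad \triangle^s(x)=\E\Gap(x).
\]
The expectations are over $S\sim\mathcal D^n$ and the randomness of the algorithms.
\end{definition}
Since $\triangle^w\le\triangle^s$, it is enough to bound the strong risk.

\partitle{Notations}
Norms are Euclidean for vectors and spectral for matrices, and $\Pi$ is the projection onto $\Theta$. We work in the affine hull of $\Theta$, so we may assume that $\Theta$ has an interior. Define the signed gradients
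\[
g_z(x)=\big(\nabla_\omega f(x;z),\,-\nabla_\nu f(x;z)\big),\qquad G=\E_{z\sim\mathcal D}\,g_z,\qquad G_S=\frac1{|S|}\sum_{z\in S}g_z,
\]
and write $\nabla G_S$ for the Jacobian. A point $x\in\Theta$ \emph{solves} a map $P:\Theta\to\R^{d_1+d_2}$ if
\begin{equation}\label{eq:vi}
\langle P(x),y-x\rangle\ge0\qquad\text{for all }y\in\Theta.
\end{equation}
At an interior point this says $P(x)=0$. For $P=G_S$, eq.\eqref{eq:vi} is the pair of first-order optimality conditions of the two players. So the solutions of $G_S$ are exactly the saddle points of $F_S$.

\subsection{\texorpdfstring{$(\epsilon,\delta)$}{(epsilon, delta)}-Certified Machine Unlearning}
A learning algorithm returns a model $A(S)$ and a memory $T(S)$ whose size does not grow with $n$. An unlearning algorithm $\bar A$ sees these and the samples $U\subseteq S$ to be deleted. The sample size $n$ and the deletion budget $m$, with $1\le m<n$, are fixed in advance and determine the noise level. The next two definitions are those of \citet{sekhari2021remember}, in the form used by \citet{liu2023certified}.

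\begin{definition}[\textbf{$(\epsilon,\delta)$-Certified Unlearning}]\label{def:cert}
The pair $(A,\bar A)$ is $(\epsilon,\delta)$-certified if, whenever $|S|=n$, $U\subseteq S$ and $|U|\le m$, the outputs $X=\bar A(U,A(S),T(S))$ and $Y=\bar A(\emptyset,A(\SU),T(\SU))$ satisfy
\[
\Pr[X\in O]\le e^\epsilon\Pr[Y\in O]+\delta,\qquad \Pr[Y\in O]\le e^\epsilon\Pr[X\in O]+\delta
\]
for every measurable $O\subseteq\Theta$.
\end{definition}

\begin{definition}[\textbf{Deletion Capacity}]
Fix $\gamma>0$, for instance $\gamma=0.01$. The capacity $m^{A,\bar A}_{\epsilon,\delta,\gamma}(d_1,d_2,n)$ is the largest budget $m$ for which the pair is $(\epsilon,\delta)$-certified and has PD risk at most $\gamma$ after up to $m$ deletions. It is $0$ if there is no such budget.
\end{definition}
Our capacity bounds hold for the strong risk, and $U$ may depend on $S$.

\partitle{Range of parameters}
Our explicit bounds hold for all $\epsilon>0$ and $0<\delta<1$. Rates and capacities are stated in the \emph{standard range} $\epsilon\le2$, $\delta\le1/2$. Any other fixed limits $\epsilon_0<\infty$ and $\delta_0<1$ would change only the constants. Such a range is implicit in \citet{liu2023certified}: they apply the classical Gaussian mechanism at level $\epsilon/2$, which requires $\epsilon<2$, and they treat $\log(2.5/\delta)$ as $\mathcal O(\log(1/\delta))$. Some restriction is necessary, since the capacity cannot exceed $n$. In the standard range,
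\begin{equation}\label{eq:range}
\tau:=\frac{m^2\sqrt{d\log(1/\delta)}}{n^2\epsilon}\ \ge\ \frac{m^2}{3n^2}
\qquad\text{and}\qquad \epsilon+2\log(1/\delta)\le5\log(1/\delta).
\end{equation}

\subsection{Baseline Solution: The Total Hessian Update}
The total Hessians are $\td=\partial_{\omega\omega}-\partial_{\omega\nu}\partial_{\nu\nu}^{-1}\partial_{\nu\omega}$ and $\tdv=\partial_{\nu\nu}-\partial_{\nu\omega}\partial_{\omega\omega}^{-1}\partial_{\omega\nu}$, where the $\partial$'s are the blocks of $\nabla^2F_S(x_S)$. Algorithm 3 of \citet{liu2023certified} stores these two matrices, computes
\begin{equation}\label{eq:old}
\omega_S+\frac1n\td^{-1}\sum_{z\in U}\nabla_\omega f(x_S;z),\qquad
\nu_S+\frac1n\tdv^{-1}\sum_{z\in U}\nabla_\nu f(x_S;z),
\end{equation}
and adds Gaussian noise of scale $\mathcal O(m^2/n^2)$. Their Lemma 1 asserts that the point \eqref{eq:old} is within $\mathcal O(m^2/n^2)$ of $x_{\SU}$, and their Theorem 2 deduces certification. Both assertions fail for every update that uses only this memory, including their Algorithm 2.

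\begin{proposition}[\textbf{Total Hessians Are Not Enough}]\label{prop:counter}
There is a quadratic loss on $\Theta=[-1,1]^2$, satisfying Assumption \ref{ass:2} with $L=3$, $\ell=\sqrt2$ and $\mu=1$, with the following property. Let a rule compute $(\widetilde\omega,\widetilde\nu)$ from $(n,U,x_S,\td,\tdv)$, and let it return $x_S$ when $U=\emptyset$. For each $n\ge2$ there are $S$ of size $n$ and $U$ of size $1$ such that
\[
|\widetilde\omega-\omega_{\SU}|\ge\frac1{2n}.
\]
For fixed $\epsilon>0$ and $\delta<1$, the rule followed by Gaussian noise of scale $o(1/n)$ is not $(\epsilon,\delta)$-certified for large $n$.
\end{proposition}
\begin{proof}
For $z=(a,b)\in[-1,1]^2$ let $f(\omega,\nu;z)=\frac12\omega^2+a\omega\nu-\frac12\nu^2+b\nu$. Its Hessian is constant with norm $\sqrt{1+a^2}$, which gives the stated constants and allows any $\rho$. A dataset with mean $(\bar a,\bar b)$ has
\[
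x_S=\frac{\bar b}{1+\bar a^2}\,(-\bar a,1),\qquad \td=-\tdv=1+\bar a^2.
\]
Let $S_\pm$ consist of $z_1=(0,-1)$ and $n-1$ copies of $(\pm1,\frac1{n-1})$, and let $U=\{z_1\}$. Both datasets have saddle point $(0,0)$ and the same total Hessians, so the rule gives the same output on both. Retraining gives $(\mp t,t)$ with $t=\frac1{2(n-1)}$.

Suppose $\widetilde\omega\ge0$ and take $S=S_+$; the other case is symmetric. Then $\widetilde\omega-\omega_{\SU}\ge t$. With noise of scale $o(1/n)$, the probability of $O=\{x\in\Theta:\omega\le-t/2\}$ tends to $0$ after unlearning and to $1$ after retraining. This violates Definition \ref{def:cert}.
\end{proof}

In this example all saddle points are interior and both total Hessians have absolute value at least $1$, so the additional hypotheses of their Lemma 1 hold. The faulty step in its proof is the identity $\nabla_\omega F_{\SU}(\omega_{\SU},\mathtt V_S(\omega_{\SU}))=0$, where $\mathtt V_S(\omega)=\arg\max_\nu F_S(\omega,\nu)$. Optimality gives this identity with $\mathtt V_{\SU}$ in place of $\mathtt V_S$, and the two best responses can differ by order $m/n$.

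\section{Certified Minimax Unlearning}
\label{sec:main}
Assumption \ref{ass:2} is in force throughout this section. Sec.\ref{sec:intuition} explains the update, Sec.\ref{sec:alg} gives the algorithms, and Sec.\ref{sec:analysis} states their guarantees. The two supporting lemmas are in Appendix \ref{app:A} and the proofs are in Appendix \ref{app:B}.

\subsection{Intuition for the Joint Update}
\label{sec:intuition}
The retrained model $x_{\SU}$ solves the map
\begin{equation}\label{eq:Q}
Q_U=G_S-\frac1n\sum_{z\in U}g_z,
\end{equation}
because $Q_U$ is a positive multiple of $G_{\SU}$. Evaluating $Q_U$ requires the retained data, so we replace it by the affine map
\begin{equation}\label{eq:P}
P_U(x)=G_S(x_S)+\nabla G_S(x_S)(x-x_S)-\frac1n\sum_{z\in U}g_z(x_S).
\end{equation}
The maps $G_S$ and $P_U$ are $\mu$-strongly monotone, and changing such a map by $\eta$ moves its solution by at most $\eta/\mu$. Since $Q_U-G_S$ has size $\mathcal O(m/n)$, the retrained model lies within $\mathcal O(m/n)$ of $x_S$. At that distance $Q_U-P_U$ has size $\mathcal O(m^2/n^2)$. Hence the solution $\tx$ of $P_U$ lies within $\mathcal O(m^2/n^2)$ of the retrained model.

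When $x_S$ and $\tx$ are interior, the update has the closed form
\begin{equation}\label{eq:closed}
\tx=x_S+\frac1n[\nabla^2F_S(x_S)]^{-1}\sum_{z\in U}\nabla f(x_S;z).
\end{equation}
By block elimination its primal part is
\[
\widetilde\omega=\omega_S+\frac1n\td^{-1}\sum_{z\in U}\Big(\nabla_\omega f(x_S;z)-\partial_{\omega\nu}\partial_{\nu\nu}^{-1}\nabla_\nu f(x_S;z)\Big).
\]
The second term in the sum is the one missing from eq.\eqref{eq:old}. The proofs do not use these formulas.

\subsection{Proposed Certified Minimax Unlearning}
\label{sec:alg}
\begin{algorithm}[htbp]
\caption{Minimax Learning $(A)$}\label{alg:learn}
\begin{algorithmic}[1]
\REQUIRE Dataset $S$, loss $f$.
\STATE Compute the saddle point $x_S$ of $F_S$ on $\Theta$.
\ENSURE Model $x_S$ and memory $T(S)=\big(G_S(x_S),\nabla G_S(x_S)\big)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htbp]
\caption{Certified Minimax Unlearning with the Joint Update $(\bar A)$}\label{alg:unlearn}
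\begin{algorithmic}[1]
\REQUIRE Deleted samples $U$, model $x_S$, memory $T(S)$, loss $f$, noise level $\sigma$.
\STATE Compute the solution $\tx\in\Theta$ of the affine map $P_U$ in eq.\eqref{eq:P}.
\STATE Draw $\xi\sim\mathcal N(0,\sigma^2I_{d_1+d_2})$.
\ENSURE $x^u=\Pi(\tx+\xi)$.
\end{algorithmic}
\end{algorithm}

The memory has $\mathcal O(d^2)$ entries. Unlearning evaluates one gradient per deleted sample and no new Hessian. In the interior case, which is the one treated by the original argument, Line 1 is eq.\eqref{eq:closed}. It then costs $\mathcal O(md+d^2)$ arithmetic operations once the inverse Hessian is stored. In general, Line 1 is a fixed point problem for the contraction in Lemma \ref{lem:pert}, which does not involve the retained data. Like \citet{liu2023certified}, we take all computations to be exact.

\subsection{Analysis for Algorithm \ref{alg:unlearn}}
\label{sec:analysis}
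\partitle{$(\epsilon,\delta)$-Certified Unlearning Guarantee}
The update stays within first order of the trained model and within second order of the retrained one.

\begin{lemma}[\textbf{Closeness Upper Bound}]\label{lem:close}
Under Assumption \ref{ass:2}, for all $S$ of size $n$ and all $U\subseteq S$ with $|U|\le m$,
\[
\|\tx-x_S\|\le r:=\frac{mL}{\mu n},\qquad
\|\tx-x_{\SU}\|\le\beta:=\Big(\frac{L^2\rho}{2\mu^3}+\frac{L\ell}{\mu^2}\Big)\frac{m^2}{n^2}.
\]
\end{lemma}

\begin{theorem}[\textbf{$(\epsilon,\delta)$-Minimax Unlearning Certification}]\label{thm:cert}
Let Assumption \ref{ass:2} hold, and let $\epsilon>0$ and $0<\delta<1$. Algorithms \ref{alg:learn} and \ref{alg:unlearn} are $(\epsilon,\delta)$-certified with the noise level
\begin{equation}\label{eq:sigma}
\sigma=\frac\beta\epsilon\sqrt{\epsilon+2\log(1/\delta)},
\end{equation}
and with any larger one.
\end{theorem}
In the standard range, eq.\eqref{eq:sigma} is smaller than the noise level in Theorem 2 of \citet{liu2023certified}.

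\partitle{Generalization Guarantee}
One bound covers the weak and the strong risk.

\begin{theorem}[\textbf{Population Primal-Dual Risk}]\label{thm:risk}
Let Assumption \ref{ass:2} hold and let $S\sim\mathcal D^n$. For any request $U\subseteq S$ with $|U|\le m$, possibly depending on $S$,
\begin{equation}\label{eq:explicit}
\triangle^w(x^u)\le\triangle^s(x^u)\le2L\sigma\sqrt d+\frac{3mL^2}{\mu n}+\frac{32L^2\ell^2}{\mu^3n^2}.
\end{equation}
In the standard range, with $\sigma$ as in eq.\eqref{eq:sigma} and an absolute implied constant,
\begin{equation}\label{eq:rate}
\triangle^s(x^u)=\mathcal O\bigg(\frac{L^3\rho+L^2\ell^2}{\mu^3}\cdot\frac{m^2\sqrt{d\log(1/\delta)}}{n^2\epsilon}+\frac{mL^2}{\mu n}\bigg).
\end{equation}
\end{theorem}
This implies both bounds in Theorem 3 of \citet{liu2023certified}. Their weak bound is eq.\eqref{eq:rate} with $\rho$ multiplied by $(\ell/\mu)^3$, and their strong bound has the further term $L^2\ell/(\mu^2n)$.

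\partitle{Deletion Capacity}
Solving eq.\eqref{eq:rate} for $m$ gives the bound of their Theorem 4, rounded to an integer.

\begin{theorem}[\textbf{Deletion Capacity}]\label{thm:cap}
Under Assumption \ref{ass:2} and in the standard range, Algorithms \ref{alg:learn} and \ref{alg:unlearn} satisfy
\begin{equation}\label{eq:cap}
m^{A,\bar A}_{\epsilon,\delta,\gamma}(d_1,d_2,n)\ge\bigg\lfloor c\cdot\frac{n\sqrt\epsilon}{(d\log(1/\delta))^{1/4}}\bigg\rfloor,
\end{equation}
where $c>0$ depends only on $L,\ell,\rho,\mu$ and $\gamma$.
\end{theorem}

\section{Certified Minimax Unlearning for Convex-Concave Losses}
\label{sec:cc}
Without strong convexity we use the same regularization as \citet{liu2023certified}. Suppose that $\|\omega\|\le B_\omega$ on $\mathcal W$ and $\|\nu\|\le B_\nu$ on $\mathcal V$, and put $B^2=B_\omega^2+B_\nu^2$. For $0<\lambda\le\ell$, the loss
\[
f_\lambda(\omega,\nu;z)=f(\omega,\nu;z)+\frac\lambda2\|\omega\|^2-\frac\lambda2\|\nu\|^2
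\]
satisfies Assumption \ref{ass:2} with $(L+\lambda B,\,2\ell,\,\rho,\,\lambda)$ in place of $(L,\ell,\rho,\mu)$. We run Algorithms \ref{alg:learn} and \ref{alg:unlearn} on $f_\lambda$, with $\sigma$ given by eq.\eqref{eq:sigma} for these constants. Risks are still measured with $f$.

\begin{theorem}\label{thm:cc}
Let Assumption \ref{ass:1} hold, let the domains be bounded as above, and let $(\epsilon,\delta)$ be in the standard range.
\begin{enumerate}[label=$(\alph*)$,leftmargin=*]
\item \textbf{Certification:} For every $0<\lambda\le\ell$, the pair of algorithms is $(\epsilon,\delta)$-certified.
\item \textbf{Population Weak and Strong PD Risk:} For every $0<\lambda\le\ell$, with $\tau$ as in eq.\eqref{eq:range},
\begin{equation}\label{eq:cc}
\triangle^w(x^u)\le\triangle^s(x^u)=\mathcal O\bigg(\frac{L^3\rho+L^2\ell^2}{\lambda^3}\,\tau+\frac{mL^2}{\lambda n}+\lambda B^2\bigg).
\end{equation}
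For $\lambda=\ell\min\{1,\tau^{1/4}\}$ and a constant $C$ depending only on $L,\ell,\rho$ and $B$,
\begin{equation}\label{eq:cctuned}
\triangle^s(x^u)\le C\tau^{1/4}=C\Big(\frac{d\log(1/\delta)}{\epsilon^2}\Big)^{1/8}\sqrt{\frac mn}.
\end{equation}
\item \textbf{Deletion Capacity:} With this choice of $\lambda$, eq.\eqref{eq:cap} holds for some $c>0$ depending only on $L,\ell,\rho,B$ and $\gamma$.
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:C}. Theorem 5 of \citet{liu2023certified} assumes $\lambda<\ell$. For each such $\lambda$, eq.\eqref{eq:cc} implies its weak and strong bounds, and eq.\eqref{eq:cctuned} is one of the terms in each of its tuned rates.

\begin{remark}
Suppose that $f$ is also $\mu_\nu$-strongly concave. Then $\mathcal V$ has diameter at most $2L/\mu_\nu$, so after a translation Theorem \ref{thm:cc} applies with $B_\nu=2L/\mu_\nu$. This gives the tuned rates and the capacity that their Appendix C states for convex-strongly-concave losses, and symmetrically for strongly-convex-concave losses. We regularize both variables here and do not analyze their one-sided regularizer.
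\end{remark}

\section{Conclusion}
The guarantees stated by \citet{liu2023certified} hold once the update accounts for the effect of each player's deleted gradients on the other player. With the two players treated as one vector, the proof reduces to a perturbation inequality, a covariance computation and the Gaussian mechanism. We have not addressed whether the capacity $n/d^{1/4}$ is optimal for algorithms with $\mathcal O(d^2)$ memory.

\appendix
\section{Additional Definitions and Supporting Lemmas}
\label{app:A}
\subsection{Additional Definitions}
A map $P$ on $\Theta$ is \emph{$\mu$-strongly monotone} if $\langle P(x)-P(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y\in\Theta$.

Let Assumption \ref{ass:2} hold, and let $x=(\omega,\nu)$ and $y=(\omega',\nu')$ lie in $\Theta$. Changing the sign of a block preserves norms, so $g_z$ is $\ell$-Lipschitz and
\begin{equation}\label{eq:taylor}
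\|g_z(x)\|\le L,\qquad \|g_z(y)-g_z(x)-\nabla g_z(x)(y-x)\|\le\frac\rho2\|y-x\|^2.
\end{equation}
The strong convexity and strong concavity inequalities at $x$ add up to
\begin{equation}\label{eq:scsc}
f(\omega,\nu';z)-f(\omega',\nu;z)\le\langle g_z(x),x-y\rangle-\frac\mu2\|x-y\|^2.
\end{equation}
Adding eq.\eqref{eq:scsc} to its copy with $x$ and $y$ exchanged shows that $g_z$ is $\mu$-strongly monotone. Being $\ell$-Lipschitz and $\mu$-strongly monotone passes to averages and, by differentiation, to linearizations. So $G_S$ and $P_U$ have both properties.

\subsection{Supporting Lemmas}
\begin{lemma}[\textbf{Perturbation}]\label{lem:pert}
An $\ell$-Lipschitz, $\mu$-strongly monotone map $P$ on $\Theta$ has a unique solution $x$. If $y$ solves any map $Q$, then
\[
\|x-y\|\le\frac1\mu\|P(y)-Q(y)\|.
\]
\end{lemma}
\begin{proof}
The solutions of $P$ are the fixed points of $x\mapsto\Pi(x-\mu P(x)/\ell^2)$. Expanding the square shows that this map is a contraction with factor $\sqrt{1-\mu^2/\ell^2}$, so it has exactly one fixed point. By eq.\eqref{eq:vi}, $\langle P(x),y-x\rangle\ge0\ge\langle Q(y),y-x\rangle$. Hence
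\[
\mu\|y-x\|^2\le\langle P(y)-P(x),y-x\rangle\le\langle P(y)-Q(y),y-x\rangle\le\|P(y)-Q(y)\|\,\|y-x\|.\qedhere
\]
\end{proof}

Taking $P=G_S$ and $Q=Q_U$ gives, for every nonempty dataset $S$ and every $U\subseteq S$,
\begin{equation}\label{eq:stab}
\|x_S-x_{\SU}\|\le\frac{L|U|}{\mu|S|}.
\end{equation}
This includes $U=S$, where $Q_U=0$, if we let $x_\emptyset$ be a point of $\Theta$ chosen once and for all.

\begin{lemma}[\textbf{Risk of the Trained Model}]\label{lem:gen}
Under Assumption \ref{ass:2}, for $n\ge2$ and $S\sim\mathcal D^n$,
\[
\E\Gap(x_S)\le\frac{L^2}{\mu n}+\frac{32L^2\ell^2}{\mu^3n^2}.
\]
\end{lemma}
\begin{proof}
Let $e=G_S(x_S)-G(x_S)$. Average eq.\eqref{eq:scsc} over $z\sim\mathcal D$ and use $\langle G_S(x_S),x_S-y\rangle\le0$ to get
\begin{equation}\label{eq:gap}
\Gap(x_S)\le\sup_{y\in\Theta}\Big(\|e\|\,\|x_S-y\|-\frac\mu2\|x_S-y\|^2\Big)\le\frac{\|e\|^2}{2\mu}.
\end{equation}
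We have $e=\frac1n\sum_ih_i(x_S)$, where $h_i=g_{z_i}-G$ is $2\ell$-Lipschitz. For $i\ne j$ put
\[
u_i=h_i(x_{S\setminus\{z_i\}}),\qquad u_{ij}=h_i(x_{S\setminus\{z_i,z_j\}}),\qquad \bar u=\frac1n\sum_iu_i,\qquad b=\frac{4L\ell}{\mu n}.
\]
By eq.\eqref{eq:stab} and $n-1\ge n/2$, we have $\|e-\bar u\|\le b$ and $\|u_i-u_{ij}\|\le b$.

Given all samples other than $z_i$, the vector $u_{ji}$ is fixed, while $u_i$ and $u_{ij}$ are centered versions of vectors of norm at most $L$. Therefore $\E\|u_i\|^2\le L^2$ and $\E\langle u_i,u_{ji}\rangle=\E\langle u_{ij},u_{ji}\rangle=0$. By symmetry $\E\langle u_{ij},u_j\rangle=0$ as well, so
\[
\E\langle u_i,u_j\rangle=\E\langle u_i-u_{ij},\,u_j-u_{ji}\rangle\le b^2.
\]
It follows that $\E\|\bar u\|^2\le L^2/n+b^2$ and $\E\|e\|^2\le2\E\|\bar u\|^2+2b^2\le2L^2/n+4b^2$. Substituting in eq.\eqref{eq:gap} proves the lemma.
\end{proof}

\section{Missing Proofs in Section \ref{sec:main}}
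\label{app:B}
\subsection{Proof of Lemma \ref{lem:close} (Closeness Upper Bound)}
\begin{proof}
We apply Lemma \ref{lem:pert} twice with $P=P_U$. First take $Q=G_S$ and $y=x_S$. Since $\|P_U(x_S)-G_S(x_S)\|\le mL/n$, we get $\|\tx-x_S\|\le r$.

Next take $Q=Q_U$ and $y=x_{\SU}$, so that $\|y-x_S\|\le r$ by eq.\eqref{eq:stab}. Subtracting eq.\eqref{eq:P} from eq.\eqref{eq:Q} gives
\[
Q_U(y)-P_U(y)=\big[G_S(y)-G_S(x_S)-\nabla G_S(x_S)(y-x_S)\big]-\frac1n\sum_{z\in U}\big[g_z(y)-g_z(x_S)\big].
\]
The first bracket has norm at most $\rho r^2/2$ by eq.\eqref{eq:taylor}, and the remaining term has norm at most $m\ell r/n$. Hence $\|\tx-y\|\le(\rho r^2/2+m\ell r/n)/\mu=\beta$.
\end{proof}

\begin{remark}
One may also recompute the Hessian, as Algorithm 2 of \citet{liu2023certified} does. Replace $P_U$ by the linearization of $G_{\SU}$ at $x_S$, which is determined by $x_S$, $T(S)$ and $U$. Lemma \ref{lem:pert} with $Q=G_{\SU}$ gives $\|\tx-x_{\SU}\|\le\rho r^2/(2\mu)\le\beta$. With $Q=G_S$ it gives $\|\tx-x_S\|\le2r$, because $\|G_{\SU}-G_S\|\le2mL/n$ pointwise. The proofs below then apply to this variant, with $4$ in place of $3$ in the middle term of eq.\eqref{eq:explicit}.
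\end{remark}

\subsection{Proof of Theorem \ref{thm:cert} (Certification)}
\begin{proof}
On an empty request, Line 1 of Algorithm \ref{alg:unlearn} returns the trained model, by the first step of the preceding proof. The two outputs in Definition \ref{def:cert} are therefore $\Pi(\tx+\xi)$ and $\Pi(x_{\SU}+\xi)$. It suffices to compare them before projection, which is the usual Gaussian mechanism calculation \citep{dwork2014algorithmic}.

Let $t=\|\tx-x_{\SU}\|/\sigma$, which we may assume is positive. Under either of the two Gaussian laws, the logarithm of the ratio of its density to the other density is distributed as $t^2/2+tZ$ with $Z\sim\mathcal N(0,1)$. It exceeds $\epsilon$ exactly when $Z>s:=\epsilon/t-t/2$. Lemma \ref{lem:close} and the choice of $\sigma$ give $\epsilon^2/t^2\ge\epsilon+2\log(1/\delta)$. Thus $s>0$ and $s^2\ge\epsilon^2/t^2-\epsilon\ge2\log(1/\delta)$. The density ratio is therefore at most $e^\epsilon$ outside an event of probability at most $e^{-s^2/2}\le\delta$. Integrating over any measurable set gives both inequalities.
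\end{proof}

\subsection{Proof of Theorem \ref{thm:risk} (Population Primal-Dual Risk)}
\begin{proof}
The function $\Gap$ is an $L$-Lipschitz function of $\omega$ plus an $L$-Lipschitz function of $\nu$, so it is $\sqrt2L$-Lipschitz. Since $\Pi$ is nonexpansive and fixes $x_S$, Lemma \ref{lem:close} gives $\|x^u-x_S\|\le r+\|\xi\|$ for every admissible $U$. As $\E\|\xi\|\le\sigma\sqrt{2d}$,
\[
\triangle^s(x^u)\le\E\Gap(x_S)+\sqrt2Lr+2L\sigma\sqrt d.
\]
Lemma \ref{lem:gen} and $1+\sqrt2m\le3m$ now give eq.\eqref{eq:explicit}. In the standard range, eq.\eqref{eq:range} yields
\[
\sigma\sqrt d\le\sqrt5\Big(\frac{L^2\rho}{2\mu^3}+\frac{L\ell}{\mu^2}\Big)\tau,\qquad \frac1{n^2}\le3\tau.
\]
Together with $\mu\le\ell$, these turn eq.\eqref{eq:explicit} into eq.\eqref{eq:rate}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cap} (Deletion Capacity)}
\begin{proof}
Since $m/n\le\sqrt{3\tau}$, eq.\eqref{eq:rate} bounds the risk by $C(\tau+\sqrt\tau)$ for some $C=C(L,\ell,\rho,\mu)$. Choose $0<c\le1/2$ with $C(c^2+c)\le\gamma$, and let $m$ be the right-hand side of eq.\eqref{eq:cap}. There is nothing to prove if $m=0$. Otherwise $\tau\le c^2$, so $m\le\sqrt3\,cn<n$ and the risk is at most $\gamma$. Certification holds by Theorem \ref{thm:cert}.
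\end{proof}

\section{Missing Proofs in Section \ref{sec:cc}}
\label{app:C}
\begin{proof}[Proof of Theorem \ref{thm:cc}]
Part $(a)$ is Theorem \ref{thm:cert} applied to $f_\lambda$.

For part $(b)$, let $F_\lambda$ and $\Gap_\lambda$ be the population loss and the gap of $f_\lambda$. For $x=(\omega,\nu)$ and $y=(\omega',\nu')$ in $\Theta$,
\[
F(\omega,\nu')-F(\omega',\nu)=F_\lambda(\omega,\nu')-F_\lambda(\omega',\nu)+\frac\lambda2\big(\|y\|^2-\|x\|^2\big).
\]
Hence $\Gap\le\Gap_\lambda+\lambda B^2/2$. Also $\Gap\le2LB$, because $\Theta$ has diameter at most $2B$. If $\lambda B\le L$, then $f_\lambda$ is $2L$-Lipschitz, and eq.\eqref{eq:cc} follows from eq.\eqref{eq:rate} for $f_\lambda$. If $\lambda B>L$, it follows from $2LB\le2\lambda B^2$.

Now let $\lambda=\ell\min\{1,\tau^{1/4}\}$. If $\tau\le1$, then $m/n\le\sqrt{3\tau}$ shows that each term in eq.\eqref{eq:cc} is at most a constant times $\tau^{1/4}$. If $\tau>1$, then $\Gap\le2LB\tau^{1/4}$. This proves eq.\eqref{eq:cctuned}.

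For part $(c)$, choose $0<c\le1/2$ with $C\sqrt c\le\gamma$, and let $m$ be the right-hand side of eq.\eqref{eq:cap}. If $m\ge1$, then $\tau\le c^2$ and $m<n$ as before, and eq.\eqref{eq:cctuned} bounds the risk by $\gamma$.
\end{proof}

\end{document}
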